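# The Price of a Fixed Order in Stochastic Primal-Dual Unrolling

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned stochastic primal-dual (LSPD) networks split the forward operator into $m$ subsets and use one subset per layer. They are built with a cyclic order but analyzed with a random one. We determine how much computation each choice can save in the worst case, allowing arbitrary subnetworks and skip connections.

Consider noiseless least-squares reconstruction with condition number $\kappa\ge 2^{12}m$, accuracy $\varepsilon\le1/\kappa$, and dimension $d$ at least polynomial in $\kappa\log(1/\varepsilon)$. Let each subset have at least $2d$ rows, and let training store about $d^{1/4}$ bits about the operator. We prove that the optimal depth of a cyclic network is
$$\Theta\Big(\sqrt{m\kappa\,\min\{m,\log d\}}\;\log(1/\varepsilon)\Big),$$
even if the order is chosen after seeing the operator. The saving over full-batch unrolling is therefore of order $\max\{1,\sqrt{m/\log d}\}$, compared with $\sqrt m$ for unrestricted orders.

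The upper bound comes from a new accelerated ordered-subsets method. It also covers noisy data and convex priors with exact projections, under a restricted eigenvalue condition.

## 1. Introduction

Large imaging problems are usually solved by algorithms that touch only part of the measurements in each step. Optimization theory draws these parts at random, and its best guarantees rely on fresh randomness. Tomographic practice prefers *ordered subsets*: one order is designed for the scanner and then repeated (Herman & Meyer, 1993; Hudson & Larkin, 1994; Kim et al., 2015).

The same split appears in deep unrolling. Tang, Mukherjee & Schönlieb (2021) obtain their LSPD network from the learned primal-dual (LPD) network of Adler & Öktem (2018) by giving each layer one of $m$ subsets, in cyclic order. Their analysis treats a simplified network with independent random indices. For convex priors it gives a depth of order $\kappa\log(1/\varepsilon)$, and their lower bound concerns that particular iteration. They argue that when a subset and the whole operator have similar smoothness constants, $L_s\approx L_f$, a stochastic layer does as much as a full layer. This would divide the cost by $m$.

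We ask how far this can go when both networks have the best possible subnetworks and the order is designed for the operator. It turns out that repeating an order has a cost which no design removes, and we determine that cost up to an absolute constant.

### 1.1 Contributions of this work

- **A lower bound for every cyclic order.** In the regime stated in the abstract, we construct an operator with $L_s=L_f$ on which all $m!$ orders need $\Omega(\sqrt{m\kappa\min\{m,\log d\}}\log(1/\varepsilon))$ layers. The subnetworks may be randomized, discontinuous, and trained on that operator within the bit budget.

- **A matching ordered-subsets network.** We measure an order by a balance parameter $\Delta$. For $\kappa\ge m$ and a convex prior with exact projection, a deterministic cyclic network needs $O(\sqrt{m\kappa\Delta}\log(m/\varepsilon))$ layers. Every operator has an order with $\Delta=O(\min\{m,\log(2md)\})$.

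- **Shuffling once does not replace resampling.** In the same regime, a method that draws one random order and repeats it needs $\Omega(\sqrt{m\kappa}\log^{3/2}(1/\varepsilon))$ layers when $\log(1/\varepsilon)\le\min\{m,\log d\}$. With fresh samples the exponent is 1.

- **A case where the cost disappears.** In an idealized model of tomography with commuting subsets, the bit-reversed order has $\Delta\le9$.

## 2. Algorithmic Framework

### 2.1 Background

We observe
$$b=Ax^\dagger+w,\qquad A\in\mathbb R^{n\times d},$$
where $x^\dagger$ lies in a known set $\mathcal M$. The operators $S_1,\dots,S_m$ partition the rows into subsets of size $q=n/m$. Following Tang et al. (2021), put $L_s=\max_i\|S_iA\|^2/q$ and $L_f=\|A\|^2/n$. The number $\kappa$ is an upper bound on $L_s/\mu_c$, where $\mu_c$ is the restricted eigenvalue of Section 3.1. Unmarked norms are Euclidean or spectral, $\log$ is the natural logarithm, and $C,c$ are absolute constants.

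With random sampling, accelerated variance reduction needs $O((m+\sqrt{m\kappa})\log(1/\varepsilon))$ subset calls (Allen-Zhu, 2017; Lan et al., 2019). Matching lower bounds hold under linear-span restrictions (Lan & Zhou, 2018; see also Li & Grigas, 2026). Woodworth & Srebro (2016) remove the restriction by using non-quadratic components. They also prove a bound of order $m\sqrt\kappa\log(1/\varepsilon)$ for deterministic methods. There the instance is built after the method is fixed, so the bound does not apply to an order designed for the instance.

For a single matrix, Dereziński et al. (2026) and Shamir (2026) prove that Krylov rates are optimal among randomized matrix–vector algorithms. Zhou (2026) replicates a hard spectrum across components to obtain unrestricted lower bounds for nonconvex finite sums.

Results for a repeated order mostly concern particular algorithms. Variance reduction gives order $m\kappa\log(1/\varepsilon)$ (Huang et al., 2021). Shamir (2016) treats least squares when the stochastic steps fit within one shuffled pass. Oswald & Zhou (2017) study reordering in SOR, and Lin et al. (2023) accelerate cyclic coordinate methods. Lower bounds are known for cyclic coordinate descent (Sun & Ye, 2021) and shuffled SGD (Safran & Shamir, 2020). To our knowledge, the optimal complexity for a designed cyclic order was not known.

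### 2.2 Subset networks

A *subset network* with $K$ layers receives $b$ and an initial point $x_0$, and works as follows.

> **Subset network.** For $k=0,\dots,K-1$:
>
> 1. Choose an index $i_k$ and $u_k\in\mathbb R^d$, and receive $S_{i_k}Au_k$.
> 2. Choose $v_k\in\mathbb R^q$, and receive $(S_{i_k}A)^Tv_k$.
>
> Output $\hat x$.

Every choice, including the output, is an arbitrary measurable function of everything received so far and of an independent random seed. This covers LSPD, its variance-reduced version, and their variants with memory.

The network is *cyclic* if its indices repeat a fixed permutation $\pi$ of $[m]$. It is *shuffle-once* if $\pi$ is drawn from the seed. A *full-batch* network receives $Au_k$ and $A^Tv_k$ instead, so each of its layers costs $m$ subset layers.

An *architecture* is a family of at most $\exp(d^{1/4})$ networks. Training may select a member with complete knowledge of $A$. In the regime of our lower bound, this leaves room for all $m!$ orders together with $d^{1/4}$ bits of weights. Some limit is necessary, since a network that stores the pseudo-inverse needs no layers.

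### 2.3 An accelerated ordered-subsets network

Let $\bar A,\bar b,\bar w$ be $A,b,w$ divided by $\sqrt{qL_s}$, and set
$$A_i=S_i\bar A,\qquad B_i=A_i^TA_i,\qquad H=\sum_{i=1}^mB_i .$$
Then $0\preceq B_i\preceq I$ and $H\preceq mI$. For $\lambda>0$, write $\|v\|_\lambda^2=\langle v,(H+\lambda I)v\rangle$, with dual norm $\|\cdot\|_{\lambda,*}$, and define
$$p_\lambda(z,g)=\arg\min_{x\in\mathcal M}\ \langle g,x\rangle+\tfrac12\|x-z\|_\lambda^2 .$$

Our network has a parameter $\Delta\in[1,m]$, specified in Section 3.1.

> **Ordered-Subsets Optimistic Primal-Dual (OS-OPD), one stage.**
> Initialize $x_0\in\mathcal M$, $y_0=0$ and $T=\lceil4\sqrt{1+\Delta\kappa/m}\,\rceil$. For $t=1,\dots,T$:
> $$\begin{aligned}
> g_t&=(H+\Delta I)(x_{t-1}-x_0)+\tfrac14\bar A^T\Big(y_{t-1}+\sum_{j<t}y_j\Big);\\
> x_t&=\mathrm{Solve}(x_{t-1},g_t);\\
> y_t&=y_{t-1}+\bar Ax_t-\bar b .
> \end{aligned}$$
> Start the next stage from $\frac1T\sum_{t=1}^Tx_t$.

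The routine Solve, constructed in Appendix A, approximates $p_\Delta$ to constant relative accuracy in $O(m)$ consecutive layers. It is recursive: it estimates $H$ from short stretches of the cycle at large $\lambda$, and from long stretches at small $\lambda$.

The outer loop stores the sum of the dual variables exactly, so the errors of Solve do not accumulate. This is why constant accuracy suffices.

## 3. Theoretical Analysis of Subset Networks

### 3.1 Generic assumptions

We use the assumptions of Tang et al. (2021) in their convex case, with exact projection.

**A.1 (Projection).** The set $\mathcal M$ is closed and convex, and the network can evaluate the Euclidean projection $P_{\mathcal M}$.

**A.2 (Interpolation).** $x^\dagger\in\mathcal M$.

**A.3 (Restricted eigenvalue).** $\frac1n\|A(x-x^\dagger)\|^2\ge\mu_c\|x-x^\dagger\|^2$ for all $x\in\mathcal M$.

A *window* of length $\ell\le m$ is the set of indices used by $\ell$ consecutive layers of the cycle.

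**Definition (Balanced order).** For $1\le\Delta\le m$, an order is *$\Delta$-balanced* if every window $W$ and every $\eta\in(0,1]$ satisfy
$$\pm\Big(\sum_{i\in W}B_i-\frac{|W|}mH\Big)\preceq\eta\,\frac{|W|}mH+\frac\Delta\eta I. \tag{1}$$

The left side is always at most $H$, so every order is $m$-balanced.

### 3.2 Bounds on the depth

**Theorem 3.1 (Upper bound).** Assume A.1–A.3. Let $\kappa\ge\max\{m,L_s/\mu_c\}$ and $0<\varepsilon\le1/2$, and let $\pi$ be $\Delta$-balanced. Then OS-OPD is a deterministic cyclic network with order $\pi$ which, after
$$K\le C\sqrt{m\kappa\Delta}\,\log(m/\varepsilon)$$
layers, returns $\hat x$ with
$$\|\hat x-x^\dagger\|\le\varepsilon\|x_0-x^\dagger\|+9\sqrt{\frac{\kappa}{nL_s}}\,\|w\|.$$

The network depends on the operator only through $\pi$, $\Delta$, $\kappa$ and $L_s$. Any upper bound may be used in place of $L_s$. Balanced orders are easy to find.

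**Lemma 3.2.** For every $A$ and $\beta\in(0,1)$, a uniformly random order is $\min\{m,\,6\log(4m^3d/\beta)\}$-balanced with probability at least $1-\beta$.

The logarithm in this lemma comes from matrix concentration. Our main result shows that no algorithm and no choice of order avoids it.

Take $\mathcal M=\mathbb R^d$, $w=0$ and $x_0=0$. Call a network *$\varepsilon$-accurate for $A$* if, for every $x^\dagger$, it achieves $\|\hat x-x^\dagger\|\le\varepsilon\|x^\dagger\|$ with probability at least $3/4$. For a sufficiently large absolute constant $C_0$, we work in the regime
$$m\ge2,\qquad\kappa\ge2^{12}m,\qquad0<\varepsilon\le1/\kappa,\qquad d\ge\big(\kappa\log(1/\varepsilon)\big)^{C_0},\qquad q\ge2d. \tag{2}$$

**Theorem 3.3 (Lower bound).** Assume (2), and let $r$ be an integer with $1\le r\le\min\{m/2,\frac18\log_2d\}$. For every architecture there is an operator $A$ with $L_s=L_f=1$ and $\mu_c\ge1/\kappa$, all of whose orders are $r$-balanced, with the following property. If a member of the architecture has $K$ layers and is $\varepsilon$-accurate for $A$, then:

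(a) $K\ge2^{-9}\sqrt\kappa\,\log(1/\varepsilon)$ if it is a full-batch network;

(b) $K\ge2^{-9}\sqrt{m\kappa}\,\log(1/\varepsilon)$ if it is any subset network;

(c) $K\ge2^{-9}\sqrt{m\kappa r}\,\log(1/\varepsilon)$ if it is cyclic;

(d) the bound in (c) holds if it is shuffle-once and $r\le\frac14\log_2(1/\varepsilon)$.

Part (a) is the known full-batch rate (Dereziński et al., 2026), and (b) is its direct-sum version. We include them so that all rates are compared on one operator. The main new statements are (c) and (d). Since $r$ is free, (c) also shows that the factor $\sqrt\Delta$ in Theorem 3.1 is sharp.

For each type of network, define the *optimal depth* as the least $K$ for which some architecture of $K$-layer networks contains an $\varepsilon$-accurate member for every $A$ with $L_s=1$ and $\mu_c\ge1/\kappa$.

**Corollary 3.4.** Under (2), the following values hold up to absolute constants. They are unchanged if we also require $L_f=L_s$.

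| Network | Optimal depth | Saving over full batch |
|---|---|---|
| Full batch | $\sqrt\kappa\,\log(1/\varepsilon)$ | $1$ |
| Subsets, unrestricted order | $\sqrt{m\kappa}\,\log(1/\varepsilon)$ | $\sqrt m$ |
| Subsets, best cyclic order | $\sqrt{m\kappa\min\{m,\log d\}}\,\log(1/\varepsilon)$ | $\max\{1,\sqrt{m/\log d}\}$ |

The last row also holds for shuffle-once networks when $\log(1/\varepsilon)\ge\min\{m,\log d\}$.

*Proof.* The lower bounds are Theorem 3.3 with the largest admissible $r$.

For the upper bounds, note that $m\le\kappa\le1/\varepsilon$ and $m\le d$. The first row is Theorem 3.1 with one subset. The last row and the shuffle-once claim follow from Theorem 3.1 and Lemma 3.2 with $\beta=1/4$.

The middle row follows from Lan et al. (2019). For an average of $m$ convex $L$-smooth functions with quadratic growth constant $\mu$, their method reduces the expected objective gap by a factor $\varepsilon'$ using $O((m+\sqrt{mL/\mu})\log(1/\varepsilon'))$ component gradients. Take $\varepsilon'=\varepsilon^2/(4\kappa)$ and apply Markov's inequality. ∎

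### 3.3 Case study: bit-reversed views

The Fourier slice theorem suggests an idealized model of tomography in which each frequency is seen by a range of neighboring views. We say that $A$ follows the *arc model* if two conditions hold:

- The matrices $B_i$ have a common orthonormal eigenbasis.
- For each basis vector $\xi$ and each $t\in(0,1)$, the set $\{i:\langle\xi,B_i\xi\rangle>t\}$ is a cyclic interval of indices.

**Proposition 3.5.** In the arc model, with $m$ a power of two, the bit-reversed order is $\min\{m,9\}$-balanced. Under the assumptions of Theorem 3.1, it therefore needs only $O(\sqrt{m\kappa}\log(m/\varepsilon))$ layers.

This is consistent with the practice of spreading consecutive views apart (Herman & Meyer, 1993).

**Remark.** Corollary 3.4 describes the worst case, and our hard operator is not a CT operator. It shows that the condition $L_s\approx L_f$ alone does not guarantee an $m$-fold saving. For cyclic networks with $m\le\log d$, it guarantees at most a constant factor.

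OS-OPD uses more memory than the original LSPD, and our constant $C$ is very large. We use it to establish the optimal order of growth and do not propose it as a practical design. We have not determined the optimal shuffle-once depth when $\log(1/\varepsilon)\ll\min\{m,\log d\}$.

## Appendix A. Proof of Theorem 3.1

The inner routine combines recursive preconditioning (Spielman & Teng, 2014) with accelerated proximal steps (Lin et al., 2015). The outer analysis is that of optimistic follow-the-regularized-leader (Rakhlin & Sridharan, 2013; Syrgkanis et al., 2015).

The point $p_\lambda(z,g)$ is the projection of $z-(H+\lambda I)^{-1}g$ onto $\mathcal M$ in the norm $\|\cdot\|_\lambda$. This gives two facts:
$$\|p_\lambda(z,g)-p_\lambda(z,g')\|_\lambda\le\|g-g'\|_{\lambda,*}, \tag{3}$$
$$p_\lambda(z,g)=p_\lambda\big(z',\,g+(H+\lambda I)(z'-z)\big). \tag{4}$$

For $\eta\in(0,1]$, take any window $W$ of length $\ell=\min\{m,\lceil\Delta m/(\eta^2\lambda)\rceil\}$, and put $\hat H=\frac m\ell\sum_{i\in W}B_i$. A product with $\hat H$ takes $\ell$ layers. If $\ell=m$, then $\hat H=H$. Otherwise (1) gives $\pm(\hat H-H)\preceq\eta(H+\lambda I)$. In both cases,
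$$\|(\hat H-H)v\|_{\lambda,*}\le\eta\|v\|_\lambda\quad\text{for all }v. \tag{5}$$

A *$\theta$-solver at level $\lambda$* is a routine that can start anywhere in the cycle and, on input $(z,g)$, returns $p_\lambda(z,g+\xi)$ for some $\xi$ with
$$\|\xi\|_{\lambda,*}\le\theta\,\|p_\lambda(z,g)-z\|_\lambda .$$
The routine need not know $\xi$.

### A.1 The inner routine

**Lemma A.1.** Suppose a $\frac12$-solver at level $\lambda$ uses $N$ layers. For $0<\theta\le1$, there is a $\theta$-solver at that level using at most
$$\lceil4\log(2/\theta)\rceil\Big(N+1+\frac{144\Delta m}{\theta^2\lambda}\Big)$$
layers.

*Proof.* Let $p=p_\lambda(z,g)$, $z_0=z$ and $\eta=\theta/12$. Obtain $z_{j+1}$ by calling the given solver on
$$\big(z_j,\ g+(\hat H+\lambda I)(z_j-z)\big),$$
where $\hat H$ comes from the next window. Put $d_j=\|z_j-p\|_\lambda$.

By (4) and (5), the exact solution of this call is $p_\lambda(z,g+\xi')$ with $\|\xi'\|_{\lambda,*}\le\eta(d_j+d_0)$. By (3), its distance from $z_j$ is at most $d_j+\|\xi'\|_{\lambda,*}$. Hence $z_{j+1}=p_\lambda(z,g+\xi_{j+1})$, where
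$$d_{j+1}\le\|\xi_{j+1}\|_{\lambda,*}\le\tfrac12d_j+\tfrac32\eta(d_j+d_0)\le\tfrac34d_j+\tfrac\theta8d_0 .$$
It follows that $\|\xi_j\|_{\lambda,*}\le((3/4)^j+\theta/2)d_0$. Take $j=\lceil4\log(2/\theta)\rceil$. ∎

**Lemma A.2.** For every $\lambda\ge\Delta$, there is a $\frac12$-solver at level $\lambda$ using $N(\lambda)\le C\Delta m/\lambda$ layers.

*Proof.* Write $p=p_\lambda(z,g)$.

*Base case: $\lambda\ge4m$.* Return $\hat p=P_{\mathcal M}(z-g/\lambda)$, which uses no layer. The optimality conditions give $\hat p=p_\lambda(z,g+\xi)$ with $\xi=-H(\hat p-z)$. Since $H\preceq\frac15(H+\lambda I)$, inequality (3) gives
$$\|\xi\|_{\lambda,*}\le\tfrac15\|\hat p-z\|_\lambda\le\tfrac15\big(\|p-z\|_\lambda+\|\xi\|_{\lambda,*}\big).$$
Thus $\|\xi\|_{\lambda,*}\le\frac14\|p-z\|_\lambda$.

*Recursive step: $\lambda<4m$.* Let $R\ge64$ be an absolute constant, fixed at the end of the proof. Set
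$$\Lambda=R\lambda,\qquad\alpha=\Lambda-\lambda,\qquad\omega=R^{-1/2},\qquad\theta=R^{-3}/4 .$$
Translate so that $z=0$, and define
$$\phi(y)=\frac1\alpha\min_{x\in\mathcal M}\Big\{\langle g,x\rangle+\tfrac12\|x\|_\lambda^2+\tfrac\alpha2\|x-y\|^2\Big\}.$$
The minimum is attained at $J(y)=p_\Lambda(0,g-\alpha y)$. The function $\phi$ is a rescaled Moreau envelope of a $\lambda$-strongly convex function. It is therefore $1$-smooth and $\omega^2$-strongly convex, its minimizer is $p=J(p)$, and $\nabla\phi(y)=y-J(y)$.

Nesterov's step
$$y=\frac{u+\omega v}{1+\omega},\qquad u^+=y-\nabla\phi(y),\qquad v^+=(1-\omega)v+\omega y-\frac{\nabla\phi(y)}\omega$$
multiplies the potential $V=\phi(u)-\phi(p)+\frac{\omega^2}2\|v-p\|^2$ by at most $1-\omega$ (see d'Aspremont et al., 2021, Chapter 4).

The function $\sqrt{\phi-\phi(p)}$ is $2^{-1/2}$-Lipschitz, because $\|\nabla\phi\|^2\le2(\phi-\phi(p))$. A gradient error $\delta$ moves both $u^+$ and $\omega v^+$ by $\|\delta\|$. With such an error, therefore,
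$$\sqrt{V^+}\le(1-\omega/2)\sqrt V+\|\delta\|. \tag{6}$$

Run this iteration from $u=v=0$, replacing $J(y)$ by the output $\hat J=p_\Lambda(0,g-\alpha y+\xi)$ of a $\theta$-solver at level $\Lambda$. Put $E=\|p\|_\lambda/\sqrt\lambda$. Initially $\sqrt V\le\|p\|\le E$, and at all times $\|y-p\|\le\sqrt{2RV}$. As long as $\sqrt V\le E$, inequality (3) gives
$$\|J(y)\|_\Lambda\le\|p\|_\Lambda+\sqrt\Lambda\,\|y-p\|\le(1+\sqrt{2R})\sqrt\Lambda\,E\le2\sqrt{R\Lambda}\,E .$$
Consequently,
$$\|\xi\|_{\Lambda,*}\le2\theta\sqrt{R\Lambda}\,E,\qquad\|\hat J-J(y)\|\le2\theta\sqrt R\,E. \tag{7}$$

By (6) and (7), the bound $\sqrt V\le E$ persists, and after $k$ steps $\sqrt V\le((1-\omega/2)^k+R^{-2})E$. Take $k=\lceil4\sqrt R\log R\rceil$, so that $\sqrt V\le2R^{-2}E$, and return $\hat J$ at the resulting point $y$. Since $\|J(y)-y\|=\|\nabla\phi(y)\|\le\|y-p\|$, we have
$$\|\hat J-y\|\le\big(2\sqrt2R^{-3/2}+\tfrac12R^{-5/2}\big)E\le3R^{-3/2}E .$$

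The optimality conditions give $\hat J=p_\lambda(0,\,g+\xi+\alpha(\hat J-y))$. This perturbation satisfies
$$\|\xi+\alpha(\hat J-y)\|_{\lambda,*}\le\sqrt R\,\|\xi\|_{\Lambda,*}+R\sqrt\lambda\,\|\hat J-y\|\le\big(\tfrac12R^{-3/2}+3R^{-1/2}\big)\|p\|_\lambda\le\tfrac12\|p\|_\lambda .$$
So we have constructed a $\frac12$-solver at level $\lambda$.

*Cost.* By Lemma A.1,
$$N(\lambda)\le n_R\Big(N(R\lambda)+1+\frac{144\Delta m}{\theta^2R\lambda}\Big),\qquad n_R=(k+1)\lceil4\log(2/\theta)\rceil=O(\sqrt R\log^2R).$$
Fix $R$ so that $n_R\le R/2$. Using $\lambda<4m\le4\Delta m$, we obtain
$$\lambda N(\lambda)\le\tfrac12(R\lambda)N(R\lambda)+C'\Delta m$$
for an absolute constant $C'$. Summing over the levels gives $\lambda N(\lambda)\le2C'\Delta m$. ∎

Let Solve be a $\frac15$-solver at level $\Delta$. By the two lemmas it uses $O(m)$ layers. Computing $g_t$ and $y_t$ exactly takes a constant number of passes, so each step of OS-OPD uses $O(m)$ layers.

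### A.2 The outer loop

As in the base case above, the perturbation $\xi_t$ made by Solve satisfies $\|\xi_t\|_{\Delta,*}\le\frac14\|x_t-x_{t-1}\|_\Delta$. Define
$$f_t=\tfrac14\bar A^Ty_t,\qquad h_t=f_{t-1}+\xi_t,\qquad\Phi_t(x)=\tfrac12\|x-x_0\|_\Delta^2+\sum_{j\le t}\langle f_j,x\rangle .$$
By (4), $x_t$ is the exact minimizer of $\Phi_{t-1}+\langle h_t,\cdot\rangle$ over $\mathcal M$. Let $z_t$ minimize $\Phi_t$ over $\mathcal M$, so that $z_0=x_0$. Applying strong convexity twice gives
$$\Phi_t(z_t)\ge\Phi_{t-1}(z_{t-1})+\langle f_t,x_t\rangle+\tfrac12\|x_t-z_{t-1}\|_\Delta^2+\tfrac12\|z_t-x_t\|_\Delta^2+\langle f_t-h_t,z_t-x_t\rangle .$$

The last term is at least $-\frac14\|z_t-x_t\|_\Delta^2-\|f_t-h_t\|_{\Delta,*}^2$. Also,
$$\tfrac12\|x_t-z_{t-1}\|_\Delta^2+\tfrac14\|z_{t-1}-x_{t-1}\|_\Delta^2\ge\tfrac16\|x_t-x_{t-1}\|_\Delta^2 .$$
Summing over $t\le s$ and using $\Phi_s(z_s)\le\Phi_s(x^\dagger)$, we get
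$$\sum_{t\le s}\langle f_t,x_t-x^\dagger\rangle\le\tfrac12\|x_0-x^\dagger\|_\Delta^2+\sum_{t\le s}\Big(\|f_t-h_t\|_{\Delta,*}^2-\tfrac16\|x_t-x_{t-1}\|_\Delta^2\Big). \tag{8}$$

On the right side, $\|\bar A^Ty\|_{\Delta,*}\le\|y\|$ implies
$$\|f_t-h_t\|_{\Delta,*}^2\le\tfrac18\|y_t-y_{t-1}\|^2+\tfrac18\|x_t-x_{t-1}\|_\Delta^2 .$$
Since $\bar A(x_t-x^\dagger)=y_t-y_{t-1}+\bar w$, the left side of (8) equals
$$\tfrac18\|y_s\|^2+\tfrac18\sum_{t\le s}\|y_t-y_{t-1}\|^2+\tfrac14\sum_{t\le s}\langle y_t,\bar w\rangle .$$
Hence $\|y_s\|^2\le4\|x_0-x^\dagger\|_\Delta^2+2\|\bar w\|\sum_{t\le s}\|y_t\|$ for every $s\le T$, and so
$$\max_{s\le T}\|y_s\|\le2\|x_0-x^\dagger\|_\Delta+2T\|\bar w\| .$$

The average $\bar x$ of the stage lies in $\mathcal M$ and satisfies $\bar A(\bar x-x^\dagger)=y_T/T+\bar w$. Put $\chi=\sqrt{1+\Delta\kappa/m}$. By A.3 and $T\ge4\chi$,
$$\|\bar x-x^\dagger\|_\Delta\le\chi\|\bar A(\bar x-x^\dagger)\|\le\tfrac12\|x_0-x^\dagger\|_\Delta+3\chi\|\bar w\| .$$

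Project the initial point onto $\mathcal M$, which does not increase its error, and run $\lceil\log_2(\sqrt{2m}/\varepsilon)\rceil$ stages. We have $\sqrt\Delta\|v\|\le\|v\|_\Delta\le\sqrt{2m}\|v\|$ and $\chi\le\sqrt{2\Delta\kappa/m}$. The final error is therefore at most
$$\varepsilon\|x_0-x^\dagger\|+6\sqrt{2\kappa/m}\,\|\bar w\|,$$
which gives the stated bound. Each stage uses $O(m\chi)=O(\sqrt{m\kappa\Delta})$ layers. ∎

## Appendix B. Proof of Lemma 3.2

Fix $\Delta_0\ge1$, $\eta\in(0,1]$, and the position of a window of length $\ell$. Put
$$Z=\eta\frac\ell mH+\frac{\Delta_0}\eta I,\qquad X_i=Z^{-1/2}(B_i-H/m)Z^{-1/2}.$$
For a uniform index $i$, we have $\mathbb EX_i=0$ and $\|X_i\|\le1/\Delta_0$. Moreover,
$$\ell\,\mathbb EX_i^2\preceq\frac\eta{\Delta_0}Z^{-1/2}\Big(\frac\ell mH\Big)Z^{-1/2}\preceq\frac1{\Delta_0}I .$$

The matrix Bernstein inequality (Tropp, 2012) bounds the probability that a sum has norm above $1$ by $2d\exp(-1/(2v+2a/3))$, where $v$ bounds the variance and $a$ bounds the summands. It also holds for sampling without replacement (Gross & Nesme, 2010). So (1), with parameter $\Delta_0$, fails with probability at most $2de^{-3\Delta_0/8}$.

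Take a union bound over at most $m^2$ windows and at most $2m$ values $\eta=2^{-j}\ge1/(2m)$. Rounding $\eta$ down to such a value gives (1), with parameter $2\Delta_0$, for all $\eta\ge1/m$. For smaller $\eta$, (1) follows from $H\preceq mI$. Choose $\Delta_0=3\log(4m^3d/\beta)$. ∎

## Appendix C. Proof of Theorem 3.3

We first construct a system with two halves on which progress requires switching between the halves. We then distribute such systems among the subsets so that every cycle switches too rarely on one of them.

### C.1 Progress requires switching

Let $0<\gamma\le1/16$ and $p=\lceil(\frac12+\gamma)D\rceil$. Let $G_1,G_2\in\mathbb R^{p\times D}$ have independent standard Gaussian entries, and let $x$ be an independent uniform unit vector.

An algorithm receives $G_1x$ and $G_2x$. It makes at most $Q$ adaptive queries of the form $G_ju$ or $G_j^Tv$, and outputs $\hat x$. A *run* is a maximal sequence of consecutive queries with the same label $j$. Let $N$ be the number of runs, which may be random.

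**Lemma C.1.** With probability at least $1-C(Q+1)\exp(-c\gamma^2D/(Q+1)^2)$,
$$\|\hat x-x\|^2\ge\gamma e^{-32\gamma N}.$$

The proof uses Gaussian conditioning and orthogonalized queries, as in Bayati & Montanari (2011) and Montanari & Wu (2022). All its estimates are multiplicative, which allows the error to be exponentially small.

*Proof.* Fix the seed, and put $\theta=\gamma/(5(Q+1))$. We may assume $\theta^2D\ge1$, since otherwise the claim is empty for large $C$. Then $Q+1\le\theta D/80$ and $1/D\le\gamma$.

Let $U_j$ and $V_j$ be the spans of the earlier forward and adjoint queries to $G_j$. We may assume that each query is a unit vector orthogonal to the corresponding span. Indeed, the answer on that span is already known, and a redundant query can be replaced by a new direction with the same label.

Let $W\subset\mathbb R^D$ be the span of all forward queries and all adjoint answers, so that $U_j\subset W$. Write $P_U^\perp$ for the projection onto $U^\perp$, and define
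$$E=P_W^\perp x,\quad\Gamma=\|E\|^{-2},\qquad e_j=P_{U_j}^\perp x,\quad t_j=\|e_j\|^{-2},\quad\rho_j=t_jP_{V_j}^\perp G_je_j .$$

We use two facts about the *record*, meaning everything received so far.

(i) Given $x$ and the record, $P_{V_j}^\perp G_jP_{U_j+\mathbb Rx}^\perp$ is a standard Gaussian map between the indicated subspaces. This follows by induction, because each answer reveals one row or column of the remaining map in a basis determined by $x$ and the past.

(ii) Given the record alone, the law of $E$ is rotation invariant in $W^\perp$. More strongly, the conditional law of $(x,G_1,G_2)$ is invariant under $(x,G_j)\mapsto(Ox,G_jO^T)$ for every orthogonal $O$ that fixes $W$ pointwise. Initially this holds because $G_jx$ is invariant. A forward answer is invariant once its query has been added to $W$. An adjoint answer is equivariant, so conditioning on it preserves invariance under the maps that fix it.

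We bound the effect of each query, dropping the label $j$ and marking updated quantities with a prime. Each inequality called *typical* below fails with probability at most $Ce^{-c\theta^2D}$, by (i) or (ii) and standard Gaussian or spherical tail bounds. We work on the event that all these $O(Q+1)$ inequalities hold.

*Forward query $u$.* Put $\zeta=\langle e,u\rangle$, $s=\|e\|^2$ and $s'=s-\zeta^2$. Then $u=(\zeta/s)e+u^\perp$, where $u^\perp$ is orthogonal to $U+\mathbb Rx$ and $\|u^\perp\|^2=s'/s$. By (i),
$$P_V^\perp Gu=\zeta\rho+\sqrt{s'/s}\,g,$$
where $g$ is standard Gaussian in $V^\perp$. Since $e'=e-\zeta u$,
$$\rho'=\frac{s\rho-\zeta P_V^\perp Gu}{s'}=\rho-\frac\zeta{\sqrt{ss'}}\,g,\qquad\frac{\zeta^2}{ss'}=t'-t .$$
Typically $\|g\|^2\le(1+\theta)p$ and $\langle g,\rho\rangle^2\le\theta^2p\|\rho\|^2$. These give
$$\|\rho'\|^2\le(1+\theta)\|\rho\|^2+(1+2\theta)p\,(t'-t). \tag{9}$$
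By (ii), the new direction of $W$, if there is one, typically captures at most a fraction $\theta/2$ of $\|E\|^2$. Hence
$$\Gamma'\le(1+\theta)\Gamma. \tag{10}$$

*Adjoint query $v$.* Put $a=\langle\rho,v\rangle$. Then
$$\|\rho'\|^2=\|\rho\|^2-a^2,\qquad t'=t. \tag{11}$$
By (i), $P_U^\perp G^Tv=ae+g$, where $g$ is standard Gaussian in $(U+\mathbb Rx)^\perp$. Therefore
$$P_W^\perp G^Tv=(a\|E\|+\xi)\frac E{\|E\|}+g^\perp,\qquad\xi=\frac{\langle g,E\rangle}{\|E\|},\quad g^\perp=P_{W+\mathbb Rx}^\perp g .$$
Projecting $E$ off this vector gives the identity
$$\Gamma'=\Gamma+\frac{(a+\xi\sqrt\Gamma)^2}{\|g^\perp\|^2}.$$
Typically $\xi^2\le\theta^2D$ and $\|g^\perp\|^2\ge D/(1+\theta)$. The first inequality implies $(a+\xi\sqrt\Gamma)^2\le(1+\theta)(a^2+\theta D\Gamma)$. Hence
$$\Gamma'\le(1+\theta)^3\big(\Gamma+a^2/D\big). \tag{12}$$

*Combining the queries.* Let $\Sigma_j$ be the sum of $a^2$ over the adjoint queries to $G_j$ so far. Initially $t_j=\Gamma=1$, and typically $\|\rho_j\|^2=\|G_jx\|^2\le(1+\theta)p$. By (9) and (11), at all times
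$$\Sigma_j+\|\rho_j\|^2\le(1+2\theta)^{Q+1}p\,t_j .$$
By (10) and (12), $\Gamma\le(1+\theta)^{3Q}(1+(\Sigma_1+\Sigma_2)/D)$. Since $5\theta(Q+1)=\gamma$ and $p/D\le\frac12+2\gamma$, we conclude that
$$\Gamma\le e^\gamma+\big(\tfrac12+4\gamma\big)(t_1+t_2). \tag{13}$$

Let $\Gamma_l$ be the value of $\Gamma$ at the end of run $l$, with $\Gamma_0=1$. At that time the active half has $t_j\le\Gamma_l$. The other half has not been queried during the run, so its value is at most $\Gamma_{l-1}$. Substituting into (13) and using $\frac12-4\gamma\ge\frac14$ gives
$$\Gamma_l\le5+(1+32\gamma)\Gamma_{l-1},$$
whatever the length of the run. Therefore
$$\Gamma_N\le\Big(1+\frac5{32\gamma}\Big)e^{32\gamma N}\le\frac{e^{32\gamma N}}{4\gamma}.$$

Finally, add $\hat x$ to $W$. As in (10), this typically multiplies $\Gamma$ by at most $2$. Afterwards $\|\hat x-x\|^2\ge1/\Gamma$, which proves the lemma. ∎

### C.2 The operator

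Let $D=\lfloor\sqrt d\rfloor$. The operator is a direct sum of independent *components*. Each component has its own $D$ image coordinates and its own $2p$ rows in every subset.

A component is specified by two sets $I_1,I_2\subset[m]$ of the same size $\nu$. It uses the matrices of Section C.1 with
$$\gamma=4\sqrt{\frac m{\nu\kappa}}\in\Big[\frac4{\sqrt\kappa},\frac1{16}\Big].$$
On this component, $A_i$ stacks the two matrices $\mathbf 1_{i\in I_j}\,G_j/(3\sqrt D)$, $j=1,2$. We use three types:

- **Type F:** one component with $I_1=I_2=[m]$.
- **Type S:** one component with $I_1=I_2=\{i\}$ for each $i\in[m]$.
- **Type C:** one component for each ordered partition $(I_1,I_2)$ of $[2r]$ into two sets of size $r$.

There are at most $1+m+4^r\le1+m+d^{1/4}$ components, so they occupy fewer than $d$ coordinates. On the remaining coordinates, let every $A_i$ be the identity. This uses at most $2d$ rows per subset. Pad with zero rows, and set $S_iA=\sqrt q\,A_i$.

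With probability at least $1-2e^{-t^2/2}$, all singular values of a $2p\times D$ standard Gaussian matrix lie within $\sqrt D+t$ of $\sqrt{2p}$ (Davidson & Szarek, 2001). Take $t=0.15\gamma\sqrt D$, and note that $\sqrt{1+2\gamma}-1\ge0.9\gamma$. For large $C_0$, with probability at least $3/4$, every component then satisfies
$$\frac{\gamma^2}{16}I\preceq\frac{G_1^TG_1+G_2^TG_2}{9D}\preceq I. \tag{14}$$

On this event, $\|A_i\|=1$ and $\frac m\kappa I\preceq H\preceq mI$. The upper bound is attained on the identity coordinates. So $L_s=L_f=1$ and $\mu_c\ge1/\kappa$.

The left side of (1) vanishes on the identity coordinates and on type F. On types S and C, it is at most $H\preceq rI$. Thus every order is $r$-balanced.

### C.3 Completing the proof

Networks with $K>\kappa^2\log(1/\varepsilon)$ already satisfy all four bounds, so we discard them. For each remaining network and each applicable case, choose a set $\mathcal S$ of components as follows.

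| Case | $\mathcal S$ | $\nu$ | Run bound $\bar N$ |
|---|---|---|---|
| (a) | the type F component | $m$ | $4K$ |
| (b) | all type S components | $1$ | $4K/m$ |
| (c) | the type C component in which $\pi$ lists all of $I_1$ before all of $I_2$ | $r$ | $2\lceil K/m\rceil$ |
| (d) | all type C components | $r$ | $2\lceil K/m\rceil$ |

In every execution, some component in $\mathcal S$ has at most $\bar N$ runs. Indeed, a layer makes at most four queries to any component, which settles (a). In (b), some subset is visited at most $K/m$ times. In (c) and (d), the component whose halves are separated by $\pi$ has at most two runs per pass.

Let $x^\dagger$ consist of independent uniform unit vectors on the components in $\mathcal S$, and zero elsewhere. Then $\|x^\dagger\|^2=|\mathcal S|$. Conditionally on all other components, the network acts on any one of them as an algorithm of Lemma C.1 with $Q=4K$. For large $C_0$, the lemma's conclusion therefore holds on all of $\mathcal S$, except with probability $e^{-d^{1/3}}$.

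By Markov's inequality, the conditional failure probability given $A$ exceeds $1/2$ with probability at most $2e^{-d^{1/3}}$. There are at most $4e^{d^{1/4}}$ pairs of a network and a case. Hence there is one $A$ that satisfies (14) and for which all these conditional failure probabilities are at most $1/2$.

Fix this $A$ and an $\varepsilon$-accurate network. Its success event has probability at least $3/4$, so it intersects the event given by the lemma. Thus
$$\gamma e^{-32\gamma\bar N}\le\varepsilon^2|\mathcal S|. \tag{15}$$

In each case, $\gamma/|\mathcal S|\ge\varepsilon$:

- In (a) and (c), $|\mathcal S|=1$ and $\gamma\ge\kappa^{-1/2}$.
- In (b), $\gamma/|\mathcal S|\ge(m\kappa)^{-1/2}\ge1/\kappa$.
- In (d), $|\mathcal S|\le4^r\le\varepsilon^{-1/2}$ and $\gamma\ge\varepsilon^{1/2}$.

So (15) gives
$$\bar N\ge\frac{\log(1/\varepsilon)}{32\gamma}=\frac1{128}\sqrt{\frac{\nu\kappa}m}\,\log(1/\varepsilon).$$
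This proves (a) and (b). By (2), the right side exceeds $2$. In (c) and (d) we therefore have $K>m$, so $\bar N\le4K/m$, and the stated bound follows. ∎

## Appendix D. Proof of Proposition 3.5

It suffices to verify (1) on each common eigenvector. Its eigenvalue sequence is an average, over $t\in(0,1)$, of indicators of cyclic intervals. So it suffices to show that, for a window $W$ and a nonempty cyclic interval $I$,
$$\big|\,|W\cap I|-M\,\big|\le\eta M+9/\eta,\qquad M=|W||I|/m .$$

Number positions and indices from $0$ to $m-1$. For an integer $0\le a\le\log_2m$, divide the positions into dyadic intervals of length $2^a$, and the indices into dyadic intervals of length $m/2^a$. Under bit reversal, each interval of positions contains exactly one index from each interval of indices.

Put $\alpha=|W|/2^a$ and $\beta=|I|2^a/m$, so that $\alpha\beta=M$. Counting the dyadic intervals contained in the window and in $I$, and those that meet them, gives
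$$(\alpha-2)_+(\beta-2)_+\le|W\cap I|\le(\alpha+2)(\beta+2).$$

The ratio $\alpha/\beta$ is at least $1$ for $a=0$ and at most $1$ for $a=\log_2m$. It falls by a factor of $4$ at each step, so we can choose $a$ with $\alpha/\beta\in[\frac12,2]$. Then
$$\big|\,|W\cap I|-M\,\big|\le2(\alpha+\beta)+4\le3\sqrt{2M}+4\le\eta M+9/\eta .\qquad\blacksquare$$
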